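\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Leverage and the cost of leave-one-out cross-validation
in log-concave Bayesian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian linear model, leverages determine when importance sampling
for leave-one-out cross-validation fails, and they add up to at most the
number of parameters $p$. We develop a corresponding theory for all models
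whose prior and likelihood terms are log-concave, without conditions on the
design, the data, the smoothness or the ratio $p/n$. Deleting an observation
amounts to an exponential tilt and a perturbation whose total variation size
is at most a constant times a generalized leverage. These leverages again add
up to at most $p$. We use this to construct a mixture estimator with a
finite-sample guarantee. Given exact sampling and one-dimensional quadrature,
with probability $0.9$ it sets aside $O(p+T)$ observations for refitting, and
estimates all other log predictive densities within $\eps$ from
$O((p+T)\eps^{-2}\log n)$ draws. Here $T\le n$ is a sum of truncated Cook-type
distances. Its expectation is $O(p)$ for regression models with a scalar
linear predictor and data drawn from the Bayesian model. The Poincar\'e
constant of the mixture is at most a universal multiple of that of the
posterior. Its asymptotic variances are $O(p+T)$, and for $p\le n$ no
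importance distribution improves this order in the worst case.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let the data $y=(y_1,\dots,y_n)$ be modelled as independent given a parameter
$\theta\in\R^p$, and write $\ell_i(\theta)=-\log p(y_i|\theta)$. The posterior
density and the $i$-th leave-one-out (LOO) posterior density are
\[
P(\theta)=p(\theta|y)\propto p(\theta)\,e^{-\sum_j\ell_j(\theta)},
\qquad
P_i(\theta)=p(\theta|y_{-i})\propto P(\theta)\,e^{\ell_i(\theta)} .
\]
Leave-one-out cross-validation (LOO-CV) assesses the model through
\[
\mu_i=p(y_i|y_{-i})=\int p(y_i|\theta)P_i(\theta)\,d\theta
\qquad\text{and}\qquad \psi=\sum_{i=1}^n\log\mu_i .
\]
To avoid $n$ separate fits one usually reweights draws from $P$
\citep{gelfand}, at the risk of an infinite variance
\citep{peruggia,epifani}.

\citet{sz} removed this risk by sampling from a mixture of the $P_i$. They
also explained the failure of posterior reweighting in the Gaussian linear
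model: the variance is finite exactly when the Bayesian leverage $H_{ii}$ is
below $1/2$. Since $\sum_iH_{ii}\le p$, at most $2p$ observations fail,
however large $n$ is. Their high-dimensional bounds for the mixture keep $n$
fixed, and they leave two questions open. What happens when $n$ and $p$ grow
together? How much harder is it to sample from the mixture than from the
posterior? Practice adds a third question, namely which of the $n$ estimates
can be trusted \citep{vb}.

We study the three questions under a single assumption:
\begin{equation}\label{A1}\tag{A1}
\begin{gathered}
p(\theta)\text{ is a log-concave probability density, each }
\ell_i:\R^p\to\R\text{ is convex,}\\
\text{and }p(y),\,p(y_{-1}),\dots,p(y_{-n})\text{ are finite.}
\end{gathered}
\end{equation}
It covers linear and quantile regression with known scale, and logistic,
probit, multinomial and Poisson regression. The prior may be Gaussian, Laplace
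or restricted to a convex set, and it may be arbitrarily diffuse. No curvature
or condition number appears in our bounds.

The starting point is that leverage keeps its role throughout this class. We
define numbers $h_i\ge0$ that equal $H_{ii}$ in the linear model and always
satisfy $\sum_ih_i\le p$. Replacing $\ell_i$ by its tangent plane at the
posterior mean moves the posterior by at most a constant times $h_i$ in total
variation (Theorem \ref{thm:lev}). The rest of the effect of deleting $y_i$ is
an exponential tilt, whose size is a Cook-type distance $d_i$. Put
$T=\sum_i\min(1,d_i)$.

Our main result, Theorem \ref{thm:main}, turns this description into an
algorithm. With exact draws and quadrature, and with probability $0.9$, it
flags $O(p+T)$ observations and computes every other $\log\mu_i$ within $\eps$
from $O((p+T)\eps^{-2}\log n)$ draws. The draws come from the posterior and
from one reweighted mixture, whose Poincar\'e constant is at most a universal
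multiple of the posterior's. The algorithm does not need to know $T$. We also
bound $\E T$ in terms of $p$ and the lack of fit of the model (Theorem
\ref{thm:T}). Finally we show that the order $p+T$ cannot be improved in the
worst case, and that the mixture with equal coefficients can have asymptotic
variance of order $n$ when $p=1$ and $T=0$ (Proposition \ref{prop:lower}).

Section \ref{sec:related} reviews earlier work. The procedure is described in
Section \ref{sec:method} and analysed in Section \ref{sec:theory}. Section
\ref{sec:examples} contains examples and lower bounds, and Section
\ref{sec:ext} treats the sum $\psi$ and the deletion of groups. Proofs are in
the Supplement. The letters $c$ and $C$ denote positive universal constants
that may change from line to line. We write $\TV$ for total variation distance
and $\Hel^2(P,Q)=1-\int\sqrt{PQ}$. Where a convex function is not
differentiable, $\nabla$ denotes a fixed measurable choice of subgradient.

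\subsection{Leverage, influence and diagnostics for case deletion}
\label{sec:related}
The link between leverage and the moments of case-deletion weights is due to
\citet{peruggia}. \citet{epifani} gave moment conditions for several other
models, and \citet{sz} introduced the ridge leverage into this analysis.
\citet{plummer08,plummer25} defines Bayesian hat-values for general models
from a local perturbation of case weights. For generalized linear models with
canonical link our $h_i$ coincides with his hat-value. The posterior variance
of $\ell_i$ is a local measure of influence \citep{millar}, and local
expansions of this kind underlie WAIC \citep{watanabe} and the Bayesian
infinitesimal jackknife \citep{giordano}. \citet{saenz} use leave-one-out
tilts to describe posterior marginals of high-dimensional generalized linear
models asymptotically. What we add is a non-asymptotic inequality for the
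complete deletion of an observation, valid for every dataset.

On the computational side, the usual workflow smooths the posterior weights
and refits the observations flagged by a tail-index estimate \citep{vgg}.
Transforming the draws can reduce the number of refits
\citep{paananen,chang}. \citet{bindoff} uses a structural leverage to predict
which folds will be flagged in hierarchical models. The closest work in
purpose is \citet{vb}, who propose a balanced mixture and error diagnostics,
and check their calibration empirically. We know of no earlier theorem that,
under \eqref{A1} alone, bounds the number of flagged observations and
guarantees the accuracy of the others.

Several of our tools are borrowed. Keeping the posterior as a component is
defensive importance sampling \citep{hesterberg}. Hellinger bounds on the
variance of such estimators go back to \citet{meng}, and spectral gap bounds
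for overlapping mixtures to \citet{madras}. Scores defined by averaging under
a log-concave measure, together with isoperimetry, were used by \citet{jlls}
to sparsify sums of norms. For general likelihoods we use the recent proof of
the Kannan--Lov\'asz--Simonovits (KLS) conjecture \citep{bkl,bk}. It is not
needed when each $\ell_i$ depends on a single linear predictor.

\section{Computing leave-one-out predictive densities}\label{sec:method}
Let $q$ be a density that is positive wherever $P$ is, and let
$\theta_1,\dots,\theta_S$ be independent draws from it. The self-normalized
importance sampling estimator of $\mu_i$ is
\begin{equation}\label{eq:est}
\hat\mu_i
=\frac{\sum_{j}P(\theta_j)/q(\theta_j)}
       {\sum_{j}e^{\ell_i(\theta_j)}P(\theta_j)/q(\theta_j)}
=\mu_i\,\frac{\sum_{j}P(\theta_j)/q(\theta_j)}
             {\sum_{j}P_i(\theta_j)/q(\theta_j)} .
\end{equation}
The first expression requires $P/q$ only up to a constant. By the second,
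$\sqrt S(\log\hat\mu_i-\log\mu_i)$ is asymptotically normal with variance
\begin{equation}\label{eq:av}
AV_i(q)=\int\frac{(P-P_i)^2}{q}\,d\theta
\end{equation}
whenever this integral is finite. The classical choice is $q=P$. \citet{sz}
take $q_{mix}\propto P\sum_ie^{\ell_i}$, and observe that other positive
coefficients could be placed in front of the terms $e^{\ell_i}$.

\subsection{Leverage-weighted mixture estimators}\label{sec:proc}
Let $m$ and $\Gamma$ be the mean and covariance of $P$, and put
$g_i=\nabla\ell_i(m)$. We define the \emph{leverage}, the \emph{Cook-type
distance} \citep[after][]{cook} and the \emph{score} of observation $i$ by
\begin{equation}\label{eq:defs}
h_i=\E_P\langle\theta-m,\nabla\ell_i(\theta)-g_i\rangle,\qquad
d_i=g_i^T\Gamma g_i,\qquad s_i=\min(1,h_i+d_i),
\end{equation}
and recall that $T=\sum_i\min(1,d_i)$. All of these are invariant under affine
reparametrization. If $y_i|\theta\sim N(x_i^T\theta,\sigma^2)$ and the prior
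is Gaussian with covariance $\Sigma$, then $h_i=H_{ii}$ for
$H=X(X^TX+\sigma^2\Sigma^{-1})^{-1}X^T$, and
$d_i=H_{ii}(y_i-x_i^Tm)^2/\sigma^2$.

Given $J\subseteq\{1,\dots,n\}$, working scores $\hat s_i\in(0,1]$ and rough
guesses $a_i$ of $\mu_i$, we sample from
\begin{equation}\label{eq:q}
q_{lev}(\theta)\propto P(\theta)
\Big(1+\sum_{i\in J}\frac{\hat s_i}{D}\,\frac{a_i}{p(y_i|\theta)}\Big),
\qquad D=1+\sum_{i\in J}\hat s_i .
\end{equation}
As for $P$ and $q_{mix}$, evaluating this density takes one pass over the $n$
likelihood terms.

The integrand defining $h_i$ can have very heavy tails, so we average it along
lines. Given two independent posterior draws $\theta,\theta'$, let
$z=(\theta+\theta')/2$ and $u=(\theta-\theta')/|\theta-\theta'|$, and set
\begin{equation}\label{eq:pair}
\xi_i(\theta,\theta')=
\frac{\int_0^\infty\langle u,\nabla\ell_i(z+ru)-\nabla\ell_i(z-ru)\rangle\,
      r^{p}\,P(z+ru)P(z-ru)\,dr}
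     {\int_0^\infty r^{p-1}P(z+ru)P(z-ru)\,dr}.
\end{equation}
Lemma \ref{lem:pair} shows that $\xi_i$ is unbiased for $h_i$, and that
$\xi_i\ge0$ and $\sum_i\xi_i\le p$ almost surely.

The procedure takes an accuracy $\eps\in(0,1]$ and uses two universal
constants $c_1$ and $C_1$.
\begin{itemize}
\item[(i)] Let $N=\lceil C_1p\,\eps^{-1}\log(2n)\rceil$ and take $3N$
independent draws from $P$. Let $\hat m$ be the average of the first $N$, and
arrange the others in $N$ pairs $(\theta,\theta')$.
\item[(ii)] Let $\hat h_i$ be the average of $\xi_i$ over the pairs, and let
$\hat d_i$ be the median of
$\langle\nabla\ell_i(\hat m),\theta-\theta'\rangle^2$ over the pairs. Put
$\hat s_i=\min(1,\hat h_i+\hat d_i)$ and $a_i=p(y_i|\hat m)$.
\item[(iii)] Flag the set $B=\{i:\hat s_i>c_1\}$ for refitting. For each $i$
with $\hat s_i\le c_1\eps$, return $\hat\mu_i=a_i$.
\item[(iv)] Let $J=\{i:c_1\eps<\hat s_i\le c_1\}$. Take
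$S=\lceil C_1D\eps^{-2}\log(2n)\rceil$ independent draws from $q_{lev}$, and
return \eqref{eq:est} for $i\in J$.
\end{itemize}

\begin{remark}[Cost of the line integrals]
All $n$ integrals in \eqref{eq:pair} run along the same line, and the
normalizing constant of $P$ cancels. In a regression model one computes $Xz$
and $Xu$ once, after which the likelihood terms cost $O(n)$ per quadrature
node. The analysis treats these integrals as exact.
\end{remark}

\section{Analysis of the procedure}\label{sec:theory}
We measure the difficulty of sampling from a density $q$ by its Poincar\'e
constant $\Poi(q)$. This is the smallest number such that
$\var_q(f)\le\Poi(q)\,\E_q|\nabla f|^2$ for all bounded locally Lipschitz $f$.
It is the relaxation time of the Langevin diffusion with target $q$.

\subsection{A finite-sample guarantee}
\begin{theorem}\label{thm:main}
There are universal constants $c_1$, $C_1$ and $C$ with the following
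property. For every model and dataset satisfying \eqref{A1} and every
$\eps\in(0,1]$, with probability at least $0.9$ the procedure of Section
\ref{sec:proc} satisfies all of the following:
\begin{itemize}
\item[(a)] $|\log\hat\mu_i-\log\mu_i|\le\eps$ for every $i\notin B$;
\item[(b)] $|B|\le C(p+T)$;
\item[(c)] the total number of draws is at most $C(p+T)\eps^{-2}\log(2n)$;
\item[(d)] $\Poi(q_{lev})\le C\Poi(P)$ and $P\le3q_{lev}$.
\end{itemize}
\end{theorem}

The probability refers to the Monte Carlo draws only. The sample size enters
through $T$ and through the logarithm in (c), which comes from union bounds.
The bound on the number of refits does not depend on $\eps$. By (d), a
posterior draw is a warm start for the mixture, and the diffusion on the
mixture relaxes as fast as the one on the posterior, up to a constant factor.
The theorem does not bound the cost of the refits themselves.

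The next two subsections give the results on which the proof rests.

\subsection{Bayesian leverage beyond the linear model}
Let
\[
\varphi_i(\theta)=\ell_i(\theta)-\ell_i(m)-\langle g_i,\theta-m\rangle\ge0,
\qquad
\delta_i=1-\frac1{\E_Pe^{\varphi_i}}\in[0,1].
\]
If $\delta_i<1$, then $\tilde P_i=(1-\delta_i)Pe^{\varphi_i}$ is the posterior
obtained when $\ell_i$ is replaced by its tangent plane at $m$. It is
log-concave and satisfies $\tilde P_i\ge(1-\delta_i)P$. Hence
\begin{equation}\label{eq:tilt}
\TV(P,\tilde P_i)\le\delta_i
\qquad\text{and}\qquad
P_i(\theta)\propto\tilde P_i(\theta)\,e^{\langle g_i,\theta\rangle}.
\end{equation}

\begin{theorem}\label{thm:lev}
Assume \eqref{A1}.
\begin{itemize}
\item[(a)] $h_i\ge0$ for every $i$, and $\sum_{i=1}^nh_i\le p$.
\item[(b)] There is a universal constant $\kappa$ such that
$\delta_i\le\kappa h_i$ for every $i$. In particular
$\sum_{i=1}^n\delta_i\le\kappa p$.
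\item[(c)] If $\ell_i$ depends on $\theta$ only through one linear predictor
$x_i^T\theta$, then $\delta_i\le2e\,h_i$.
\end{itemize}
\end{theorem}

Part (a) is a form of the classical virial identity. The substance lies in (b)
and (c). The expectation $\E_Pe^{\varphi_i}$ is of harmonic-mean type, and
could in principle be dominated by regions that posterior draws never visit.
The theorem controls it by a first moment. In the Gaussian linear model
$\delta_i=1-\sqrt{1-H_{ii}}\ge h_i/2$, so the order is correct. Part (b) is the
only place where the KLS theorem is used. The earlier bound of
\citet{klartag} gives it with $\kappa=C\sqrt{\log(p+1)}$.

Taking the tilt into account gives a two-sided description of influence.

\begin{theorem}\label{thm:inf}
Assume \eqref{A1}. For every $i$,
\begin{equation}\label{eq:twosided}
\Hel^2(P,P_i)\le Cs_i
\qquad\text{and}\qquad
\min(1,d_i)\le C\big(\Hel^2(P,P_i)+h_i\big).
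\end{equation}
There is a universal $c_0\in(0,1)$ such that $s_i\le c_0$ implies
$\delta_i\le1/2$, $\TV(P,P_i)\le1/4$ and
\begin{equation}\label{eq:bracket}
0\le\log p(y_i|m)-\log\mu_i\le Cs_i .
\end{equation}
\end{theorem}

Thus $p+T$ and $p+\sum_i\Hel^2(P,P_i)$ agree up to universal factors. We call
observation $i$ \emph{ordinary} if $s_i\le c_0$. Since $\sum_is_i\le p+T$, at
most $(p+T)/c_0$ observations are not ordinary.

\subsection{Asymptotic variance and mixing}
\begin{theorem}\label{thm:var}
Assume \eqref{A1}. Suppose that $a_i/\mu_i\in[1/2,2]$ and $s_i\le K\hat s_i$
for all $i\in J$. Then $AV_i(q_{lev})\le CKD$ for all $i\in J$. In particular,
the choice $\hat s_i=s_i$ gives
\[
\max_{i\in J}AV_i(q_{lev})\le C(p+T).
\]
\end{theorem}

This holds for all $n$ and $p$, and $J$ may contain arbitrarily influential
observations. Those with $s_i=0$ have $P_i=P$ and need no component. For
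observations with a small score, \eqref{eq:bracket} supplies the guess
$a_i=p(y_i|m)$. For the others a guess must come from a separate computation.

\begin{theorem}\label{thm:poi}
Assume \eqref{A1}. Let $q$ be a mixture, with any probabilities, of $P$ and of
the LOO posteriors of ordinary observations. Then $\Poi(q)\le C\Poi(P)$.
\end{theorem}

The statement holds in every linear parametrization, so a fixed preconditioner
that suits $P$ also suits $q$. It applies to $q_{mix}$ once the sum defining it
is restricted to the ordinary observations. Any slowdown of $q_{mix}$ beyond a
constant factor is therefore due to at most $(p+T)/c_0$ of its components.

\subsection{The size of $T$}
In the Gaussian linear model, $T$ is at most $p$ times the largest value of
$(y_i-x_i^Tm)^2/\sigma^2$. The next result bounds $T$ for general likelihoods
by the lack of fit of the model. For an integer $k\ge1$ we assume that
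\begin{equation}\label{A2}\tag{A2}
\begin{gathered}
\text{\eqref{A1} holds for every possible }y,\text{ and each sampling density }
p(y_i|\theta)\text{ depends}\\
\text{on }\theta\text{ only through a linear map of rank at most }k
\text{ that does not involve }y_i .
\end{gathered}
\end{equation}
Regression models with a scalar linear predictor have $k=1$, and the rank
condition always holds with $k=p$.

\begin{theorem}\label{thm:T}
Assume \eqref{A2}. Let $y$ have any joint density $p^*$, and let
\[
\Delta=\sum_{i=1}^n\E\,\Hel^2\big(p^*(\cdot|y_{-i}),\,p(\cdot|y_{-i})\big)
\]
compare the true and the modelled conditional laws of $y_i$. Then
$\E T\le Ck(p+\Delta)$.
\end{theorem}

If $\theta$ is drawn from the prior and $y$ from the likelihood, then
$\Delta=0$. When $k=1$, the bounds of Theorem \ref{thm:main} then have
expectation $O(p)$ for the refits and $O(p\eps^{-2}\log(2n))$ for the draws.
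This holds for every design, every log-concave prior and every log-concave
response model. For general log-concave likelihoods it holds with $p^2$ in
place of $p$.

\section{Examples and lower bounds}\label{sec:examples}
\subsection{What posterior draws alone can miss}
Let $n=p=1$, let the prior be uniform on $[-1,M]$ with $M>0$, and let
$\ell_1(\theta)=\lambda\max(\theta,0)$. Fix the number of posterior draws and
let $\lambda\to\infty$. With probability tending to one, $\ell_1$ vanishes at
every draw. Yet $\mu_1\to1/(M+1)$, which can be any number in $(0,1)$. So the
log-likelihood values at posterior draws cannot reveal the error of the
classical estimator; see \citet{cd} for related limits of importance sampling
diagnostics. The leverage does signal the problem, since $h_1\to1/2$.

A small leverage does not make the classical variance finite outside the
Gaussian model. Take one Poisson count with mean $e^\theta$ and the prior
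$N(0,\nu^2)$. Then $s_1\to0$ as $\nu\to0$. But $AV_1(P)=\infty$ for every
$\nu>0$, because $\exp(e^\theta-y_1\theta)$ is not integrable under the prior.
The mixture in Theorem \ref{thm:var} is thus needed even for ordinary
observations.

\subsection{Optimality of the order $p+T$}
\begin{proposition}\label{prop:lower}
Let $n\ge p\ge1$.
\begin{itemize}
\item[(a)] There is a model satisfying \eqref{A1}, with $T=0$ and all
observations ordinary, in which $\max_iAV_i(q)\ge cp$ for every importance
density $q$. In the same model $AV_1(q_{mix})\ge cn$.
\item[(b)] For each $t\in\{1,\dots,n\}$ there is a Gaussian linear model with
$T\le t$ in which $\max_iAV_i(q)\ge t/2$ for every importance density $q$.
\end{itemize}
\end{proposition}

In the model of part (a), $q_{lev}$ with $\hat s_i=s_i$ and $a_i=p(y_i|m)$ is
optimal up to a constant, and it improves on $q_{mix}$ by a factor of order at
least $n/p$.

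\section{Extensions}\label{sec:ext}
\subsection{The total score}
Theorem \ref{thm:main} controls the terms of $\psi$ one at a time. For their
sum it is better to keep only the nonlinear part of each component. Let $J_0$
be the set of ordinary observations, let $Z_i=\ell_i(\theta)-\ell_i(m)$, and
define
\[
q_{sum}(\theta)\propto P(\theta)
\Big(1+\frac1{p+T}\sum_{i\in J_0}\big(e^{Z_i}-1-Z_i\big)\Big).
\]

\begin{proposition}\label{prop:sum}
Assume \eqref{A1} and use \eqref{eq:est} with $q=q_{sum}$. Then
$\sum_{i\in J_0}AV_i(q_{sum})\le C(p+T)^2$. The asymptotic variance of
$\sum_{i\in J_0}\log\hat\mu_i$ is at most
\[
C\Big((p+T)^2+\var_P\Big(\sum_{i\in J_0}\ell_i\Big)\Big).
\]
\end{proposition}

This result treats $m$, $T$ and $J_0$ as known, and we have no analogue of
Theorem \ref{thm:poi} for $q_{sum}$.

\subsection{Deleting groups of observations}
A set $A$ of observations with $p(y_{-A})<\infty$ can be regarded as a single
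observation, with loss $\sum_{i\in A}\ell_i$. Its leverage is
$h_A=\sum_{i\in A}h_i$ and its gradient is $g_A=\sum_{i\in A}g_i$. Theorem
\ref{thm:inf} therefore gives
\[
0\le\sum_{i\in A}\log p(y_i|m)-\log p(y_A|y_{-A})
\le C\big(h_A+g_A^T\Gamma g_A\big)
\]
for every such $A$ with $h_A+g_A^T\Gamma g_A\le c_0$. The quantities computed
for single observations thus control all these deletions at once. In the same
way, Theorem \ref{thm:main} applies to leave-one-group-out cross-validation
whenever the grouped model satisfies \eqref{A1}.

\section{Discussion}
For log-concave models, the number of observations that need a refit and the
number of draws needed for all the others are governed by $p+T$. The term $p$
accounts for the curvature of the log-likelihood terms, and $T$ for their
slopes. The gain over $n$ refits is largest when $p+T\ll n$. When $p\ge n$ the
accuracy and mixing guarantees remain valid, but every observation may be
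flagged.

The results have limits. We have not computed the constants $c_1$ and $C_1$ or
run numerical experiments, so practical thresholds remain to be calibrated.
The Poincar\'e bound concerns the continuous-time diffusion and does not cover
its discretization. Hierarchical models with unknown scales are usually not
log-concave. Finally, we do not know whether the factor $k$ in Theorem
\ref{thm:T} is needed.

\newpage
\begin{center}\Large\bf Supplementary material\end{center}
\renewcommand\thesection{S.\arabic{section}}
\setcounter{section}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Facts about log-concave distributions}
We use Pr\'ekopa's theorem that marginals of log-concave functions are
log-concave. We also use that $\Hel$ is a metric with
$\Hel^2\le\TV\le\sqrt2\Hel$, and the following results.
\begin{itemize}
\item[(F1)] Let $X$ be a real log-concave variable with standard deviation
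$\sigma>0$. Its density is at most $1/\sigma$, $\Pr(X\ge\E X)\ge1/e$, and
$\Pr(|X-\E X|>t\sigma)\le e^{1-t}$ \citep[Section 5]{lv}. The tail bound gives
$\log\E e^{X-\E X}\le C\sigma^2$ when $\sigma\le1/2$.
\item[(F2)] A log-concave density $f$ on $\R^k$ with mean zero satisfies
$\sup f\le e^kf(0)$ \citep{fradelizi}.
\item[(F3)] If $R$ is a log-concave density with covariance at most
$\sigma^2I$, then $\E_R|w-\E_Rw|\le C\sigma\,\E_R|\nabla w|$ for all bounded
locally Lipschitz $w$. This is the KLS theorem \citep{bkl,bk} in its Cheeger
form, which is equivalent to the Poincar\'e form \citep{milman}.
\item[(F4)] If $Q$ and $R$ are log-concave densities with $\TV(Q,R)\le1/2$,
then $\Poi(R)\le C\Poi(Q)$ \citep[Section 5]{milman}. This does not depend on
(F3).
\end{itemize}

\begin{lemma}\label{lem:sd}
Let $Q$ and $R$ be log-concave densities with $\TV(Q,R)\le3/4$. The standard
deviations of a linear functional $X$ under $Q$ and $R$ differ by a factor of
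at most $48$.
\end{lemma}
\begin{proof}
Assume $X$ is not constant. By Chebyshev's inequality,
$R(|X-\E_QX|\le3\sigma_Q)\ge8/9-3/4>1/8$. By (F1) the same probability is at
most $6\sigma_Q/\sigma_R$. The roles of $Q$ and $R$ can be exchanged.
\end{proof}

\section{Proofs}
We translate $\theta$ so that $m=0$, except in the proofs of Theorem
\ref{thm:T} and Proposition \ref{prop:lower}. The index $i$ is dropped when it
is fixed. Since $\varphi$ is convex with minimum $\varphi(0)=0$,
\begin{equation}\label{eq:basic}
0\le\varphi(\theta)\le\langle\theta,\nabla\varphi(\theta)\rangle,
\qquad
\E_P\varphi\le\E_P\langle\theta,\nabla\varphi\rangle=h .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lev}}
\begin{proof}[Proof of part (a)]
Nonnegativity follows from \eqref{eq:basic}. Let $V=-\log p(\theta)$ and
$U=V+\sum_i\ell_i$. The origin is interior to the convex set $\{V<\infty\}$,
so $V$ has a subgradient $v$ there. For $\lambda>0$ and $V(\theta)<\infty$,
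convexity gives
$V((1+\lambda)\theta)-V(\theta)\ge\lambda(V(\theta)-V(0))
\ge\lambda\langle v,\theta\rangle$. Hence
\[
U((1+\lambda)\theta)-U(\theta)\ge\lambda W(\theta),
\qquad
W(\theta)=\Big\langle v+\sum_ig_i,\theta\Big\rangle
+\sum_i\langle\theta,\nabla\varphi_i(\theta)\rangle .
\]
If $V(\theta)=\infty$ then $V((1+\lambda)\theta)=\infty$. A change of
variables therefore yields
\[
(1+\lambda)^{-p}=\E_Pe^{U(\theta)-U((1+\lambda)\theta)}\le\E_Pe^{-\lambda W},
\]
so that $\E_P[(1-e^{-\lambda W})/\lambda]\le p$. As $\lambda\downarrow0$ the
integrand increases to $W$. Its negative part is integrable for small
$\lambda$, because $W$ is bounded below by a linear function and $P$ has
exponential tails. Monotone convergence gives $\sum_ih_i=\E_PW\le p$.
\end{proof}

\begin{lemma}\label{lem:grad}
Choose coordinates with $\Gamma=I$, and let $r_0=1/(2e)$. Then
$\varphi(z)\le2eh$ for $|z|\le r_0$, $|\nabla\varphi(z)|\le8e^2h$ for
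$|z|\le r_0/2$, and $\E_P|\nabla\varphi|\le Ch$.
\end{lemma}
\begin{proof}
Let $|z|\le r_0$. By convexity, $\varphi\ge\varphi(z)$ on a half-space whose
boundary contains $z$. By (F1) this half-space has probability at least
$1/e-r_0=1/(2e)$. Then \eqref{eq:basic} gives $\varphi(z)\le2eh$.

For any $\theta$ with $\nabla\varphi(\theta)\ne0$, take
$z=r_0\nabla\varphi(\theta)/|\nabla\varphi(\theta)|$. From
$\varphi(z)\ge\varphi(\theta)+\langle\nabla\varphi(\theta),z-\theta\rangle$ we
get
\[
r_0|\nabla\varphi(\theta)|\le2eh+\langle\theta,\nabla\varphi(\theta)\rangle .
\]
For $|\theta|\le r_0/2$ this is the second claim, by the Cauchy--Schwarz
inequality. Taking expectations gives the third.
\end{proof}

\begin{proof}[Proof of part (b)]
We may assume $\Gamma=I$ and, since $\delta\le1$, that $h\le1/4$. The function
$Pe^\varphi\propto P_ie^{-\langle g,\theta\rangle}$ is log-concave, but it is
not yet known to be integrable. We therefore truncate it.

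Let $M(b)=\E_P[e^\varphi1\{\varphi\le b\}]$, so that $M(b)\le e^b$. This
function is continuous on $(0,\infty)$, because for $b>0$ the set
$\{\varphi=b\}$ lies in the boundary of a convex set and so is null. If
$M(\infty)\le2$, take $b=\infty$. Otherwise take $b\ge\log2$ with $M(b)=2$.
Write $M=M(b)$ and
\[
R=M^{-1}Pe^\varphi\,1\{\varphi\le b\},
\qquad
a=P(\varphi\le b)\ge1-h/\log2\ge1/2 .
\]
The density $R$ is log-concave and $\int\min(P,R)\ge a/2\ge1/4$. By Lemma
\ref{lem:sd}, its covariance is at most $48^2I$.

Let $w=e^{-\varphi}\in(0,1]$, whose mean under $R$ is $a/M$. By (F3) and Lemma
\ref{lem:grad},
\[
\var_R(w)\le\E_R|w-\E_Rw|\le C\,\E_R|\nabla w|
\le\frac CM\,\E_P|\nabla\varphi|\le\frac{Ch}M .
\]
On the other hand, $\E_P[w\mid\varphi\le b]\ge\E_Pw\ge1-h$, and so
\[
\var_R(w)=\frac aM\Big(\E_P[w\mid\varphi\le b]-\frac aM\Big)
\ge\frac aM\Big(1-h-\frac1M\Big).
\]
The two bounds give $1-1/M\le C'h$ for a universal $C'$. If $b=\infty$, the
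left side is $\delta$. Otherwise it is $1/2$, and then $\delta\le1\le2C'h$.
\end{proof}

\begin{proof}[Proof of part (c)]
We may assume $x_i\ne0$ and $2eh<1$. Regard $\varphi$ as a function of
$t=x_i^T\theta$, and let $f$ be the posterior density of $t$. Then
$h=\int t\varphi'(t)f(t)\,dt$. The function $fe^\varphi$ is log-concave, being
a marginal of $Pe^\varphi$.

For $b>0$ put $a_b=\int_0^bf$ and $M_b=\int_0^bfe^\varphi$. Let $Y$ have
density $\rho=fe^\varphi/M_b$ on $[0,b]$, and let $\bar F$ be its survival
function. The function $-\log\bar F$ is convex and vanishes at $0$. Hence, for
almost every $t>0$,
\[
t\rho(t)\ge-\bar F(t)\log\bar F(t)\ge\bar F(t)(1-\bar F(t)).
\]
Let $G=e^{-\varphi}$. We have $1-G(Y)=\int_0^\infty1\{Y>t\}\,\varphi'G\,dt$,
and the measure $\varphi'G\,dt$ has mass at most one on $(0,\infty)$. By the
Cauchy--Schwarz inequality,
\[
\var G(Y)\le\int_0^\infty\bar F(1-\bar F)\,\varphi'G\,dt
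\le\int_0^bt\rho\,\varphi'G\,dt\le h/M_b .
\]
Also $1-G\le\varphi\le t\varphi'$, so $\E[G(Y)(1-G(Y))]\le h/M_b$. The sum of
the two left sides is $\E G(Y)\,(1-\E G(Y))$, and $\E G(Y)=a_b/M_b$. Therefore
$1-a_b/M_b\le2h/a_b$.

Let $b\to\infty$. Since $a_\infty\ge1/e$ by (F1), we obtain
$(1-2eh)\int_0^\infty fe^\varphi\le\int_0^\infty f$. Adding the same
inequality for the negative half-line gives $(1-2eh)\E_Pe^\varphi\le1$, which
is the claim.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:inf}, \ref{thm:var} and \ref{thm:poi}}
\begin{proof}[Proof of Theorem \ref{thm:inf}]
If $\kappa h>1/2$, both inequalities in \eqref{eq:twosided} are trivial. So
assume $\delta\le\kappa h\le1/2$. Let $X=\langle g,\theta\rangle$, and let
$\bar X$ and $\sigma^2$ be its mean and variance under $\tilde P$. By
\eqref{eq:tilt} and Lemma \ref{lem:sd}, $cd\le\sigma^2\le Cd$. Write
$P_i=\tilde Pe^{X-\beta}$ with $\beta=\log\E_{\tilde P}e^X$.

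If $\sigma\le1/2$, then (F1) gives $\beta-\bar X\le C\sigma^2$, and so
\[
\Hel^2(\tilde P,P_i)=1-\E_{\tilde P}e^{(X-\beta)/2}
\le(\beta-\bar X)/2\le C\sigma^2 .
\]
For every $\sigma$, (F1) also gives $\tilde P(|X-\beta|\ge\sigma/4)\ge1/2$,
and so
\[
\Hel^2(\tilde P,P_i)=\tfrac12\E_{\tilde P}\big(1-e^{(X-\beta)/2}\big)^2
\ge\tfrac14\big(1-e^{-\sigma/8}\big)^2 .
\]
Thus $\Hel^2(\tilde P,P_i)$ lies between two constant multiples of
$\min(1,d)$. Since $\Hel^2(P,\tilde P)\le\delta\le\kappa h$, the triangle
inequality proves \eqref{eq:twosided}.

Choose $c_0$ so small that $s_i\le c_0$ implies $\kappa h\le1/2$,
$\sigma\le1/2$ and $\TV(P,P_i)\le1/4$. From $1/\mu_i=\E_Pe^{\ell_i}$ we get
\begin{equation}\label{eq:ratio}
p(y_i|m)/\mu_i=\E_Pe^{\varphi+X}=e^\beta/(1-\delta).
\end{equation}
The middle term is at least one by Jensen's inequality, since $\varphi\ge0$
and $\E_PX=0$. For the upper bound, consider the measure
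$\tilde P-(1-\delta)P$. It is nonnegative, has mass $\delta$ and is dominated
by $\tilde P$. The integral of $X-\bar X$ against it is $(1-\delta)\bar X$. By
the Cauchy--Schwarz inequality,
$|\bar X|\le2\sigma\sqrt\delta\le\delta+\sigma^2$. Hence
$\beta-\log(1-\delta)\le C(\delta+\sigma^2)\le Cs_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Put $\omega_i=\hat s_ia_i/(D\mu_i)$. Then $\sum_J\omega_i\le2$ and
$q_{lev}=(P+\sum_J\omega_iP_i)/(1+\sum_J\omega_i)$. It follows that
\begin{equation}\label{eq:dom}
q_{lev}\ge\frac P3
\qquad\text{and}\qquad
q_{lev}\ge\frac{\hat s_i}{6D}\,(P+P_i)\quad(i\in J).
\end{equation}
Since $(P-P_i)^2\le2(P+P_i)(\sqrt P-\sqrt{P_i})^2$, formula \eqref{eq:av} and
Theorem \ref{thm:inf} give
\[
AV_i(q_{lev})\le24D\,\Hel^2(P,P_i)/\hat s_i\le CKD .
\]
If $\hat s_i=s_i$, then $D\le1+p+T$ by Theorem \ref{thm:lev}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poi}]
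Write $q=\sum_j\pi_jQ_j$. Each $Q_j$ is log-concave with $\TV(Q_j,P)\le1/4$.
So $\Poi(Q_j)\le C\Poi(P)$ by (F4), and $\int\min(Q_j,Q_l)\ge1/2$ for all
$j,l$. Let $f_j$ and $v_j$ be the mean and variance of $f$ under $Q_j$.
Integrating $(f_j-f_l)^2\le2(f-f_j)^2+2(f-f_l)^2$ against $\min(Q_j,Q_l)$
gives $(f_j-f_l)^2\le4(v_j+v_l)$. Therefore
\[
\var_q(f)=\sum_j\pi_jv_j+\frac12\sum_{j,l}\pi_j\pi_l(f_j-f_l)^2
\le5\sum_j\pi_jv_j\le C\Poi(P)\,\E_q|\nabla f|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{lemma}\label{lem:pair}
Under \eqref{A1}, the statistics in \eqref{eq:pair} satisfy $\E\xi_i=h_i$.
Almost surely, $\xi_i\ge0$ and $\sum_i\xi_i\le p$.
\end{lemma}
\begin{proof}
Write $\theta=z+ru$ and $\theta'=z-ru$ with $r>0$. Given $(z,u)$, the density
of $r$ is proportional to $r^{p-1}P(z+ru)P(z-ru)$. The function
$b_i(r)=\ell_i(z+ru)+\ell_i(z-ru)$ is even and convex, so
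$\xi_i=\E[rb_i'(r)\mid z,u]\ge0$. Moreover
\[
\E\xi_i=\tfrac12\,\E\langle\theta-\theta',
\nabla\varphi_i(\theta)-\nabla\varphi_i(\theta')\rangle=h_i .
\]
The cross terms are integrable by Lemma \ref{lem:grad}, and vanish because
$m=0$.

The prior term $V(z+ru)+V(z-ru)$ is also even and convex, and hence
nondecreasing in $r>0$. The substitution $r\mapsto(1+\lambda)r$ in the
conditional density therefore gives
\[
(1+\lambda)^{-p}\le
\E\Big[\exp\Big(-\lambda\sum_irb_i'(r)\Big)\,\Big|\,z,u\Big].
\]
Letting $\lambda\downarrow0$, as in the proof of Theorem \ref{thm:lev}(a), we
obtain $\sum_i\xi_i\le p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\tau=50p\log(50n)/N$, so that $\tau\le300\eps/C_1$. We shall fix $c_1$
first, and then take $C_1$ large enough that
$\tau\le\min(c_1\eps,r_0^2/4)$. The constants in Steps 1 to 3 do not depend on
$c_1$ or $C_1$.

\emph{Step 1: the posterior draws.} Let
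$d_i'=\nabla\ell_i(\hat m)^T\Gamma\,\nabla\ell_i(\hat m)$. Each of the
following three events has probability at least $0.98$:
\[
\hat m^T\Gamma^{-1}\hat m\le\tau;\qquad
h_i\le2\hat h_i+\tau\ \text{ for all }i;\qquad
d_i'/64\le\hat d_i\le9d_i'\ \text{ for all }i .
\]
The first follows from Markov's inequality, since
$\E[\hat m^T\Gamma^{-1}\hat m]=p/N$. For the second, Lemma \ref{lem:pair} and
the Chernoff bound for variables in $[0,p]$ give
$\Pr(\hat h_i\le h_i/2)\le e^{-Nh_i/(8p)}$. This is at most $1/(50n)$ when
$h_i>\tau$.

For the third, condition on $\hat m$, assume $d_i'>0$, and let
$Y=\langle\nabla\ell_i(\hat m),\theta-\theta'\rangle$. By (F1),
$\Pr(Y^2<d_i'/64)\le1/4$. By Chebyshev's inequality,
$\Pr(Y^2>9d_i')\le1/4$. Hoeffding's inequality bounds the probability that
some median leaves its range by $2ne^{-N/8}$, which is at most $0.02$ for
large $C_1$. We work on these three events from now on.

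\emph{Step 2: the scores.} Lemma \ref{lem:grad} applies at $\hat m$, and gives
$\varphi_i(\hat m)\le2eh_i$ and $|\sqrt{d_i'}-\sqrt{d_i}|\le8e^2h_i$. Hence
$\min(1,d_i')\le2\min(1,d_i)+Ch_i$, and the same holds with $d_i$ and $d_i'$
exchanged. Recall that $\sum_i\hat h_i\le p$ and $\sum_ih_i\le p$. There is
thus a universal $K_0$ such that
\begin{equation}\label{eq:scores}
s_i\le K_0\max(\hat s_i,c_1\eps)\ \text{ for all }i,
\qquad
\sum_i\hat s_i\le K_0(p+T).
\end{equation}
The second bound gives $|B|\le K_0(p+T)/c_1$ and $D\le1+K_0(p+T)$. These prove
(b) and (c).

\emph{Step 3: the guesses.} Take $c_1\le c_0/K_0$. Then every $i\notin B$ is
ordinary. For such $i$, \eqref{eq:bracket} and
$|\langle g_i,\hat m\rangle|\le(d_i+\tau)/2$ give
\[
|\log a_i-\log\mu_i|
\le Cs_i+|\langle g_i,\hat m\rangle|+\varphi_i(\hat m)
\le K_1\max(\hat s_i,c_1\eps)
\]
for a universal $K_1$. Fix $c_1$ so that also $K_1c_1\le\log2$. Then (a) holds
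for each $i$ with $\hat s_i\le c_1\eps$. For $i\in J$ we have
$a_i/\mu_i\in[1/2,2]$ and $s_i\le K_0\hat s_i$. So Theorem \ref{thm:var} and
\eqref{eq:dom} apply. Together with Theorem \ref{thm:poi}, this proves (d).

\emph{Step 4: the mixture draws.} Condition on the posterior draws, and let
$i\in J$. Under $q=q_{lev}$ the ratios $P/q$ and $P_i/q$ have mean one. By
\eqref{eq:dom} and Theorem \ref{thm:var},
\[
P/q\le3,\qquad P_i/q\le\frac{6D}{c_1\eps},\qquad
\E_q(P_i/q)^2\le6+2AV_i(q)\le CD .
\]
By Bernstein's inequality, the sample average of any one of these ratios
differs from one by more than $\eps/4$ with probability at most
$2\exp(-c\,c_1S\eps^2/D)$. There are at most $n+1$ averages. For large $C_1$,
all of them lie within $\eps/4$ of one with probability at least $0.98$. Then
\eqref{eq:est} gives
\[
|\log\hat\mu_i-\log\mu_i|\le\log\frac{1+\eps/4}{1-\eps/4}\le\eps
\qquad(i\in J).
\]
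The total probability of failure is at most $0.08$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:T}}
\begin{proof}
Fix $i$ and $y_{-i}$, and write $\bar\E$ for expectation over
$y_i\sim p(\cdot|y_{-i})$. Then $P_i$ is fixed, and $\bar\E P=P_i$. The idea
is that exponential tilts of $P_i$ can average to $P_i$ only if they are
small. We test this against a contraction of $P_i$.

By adding linear functionals if necessary, we may assume that $k\le p$ and
that the map $L$ in \eqref{A2} is onto $\R^k$. Let
$X=L(\theta-\E_{P_i}\theta)$, let $f$ be its density under $P_i$, and put
$t=1/(k+1)$. The density of $(1-t)X$ relative to that of $X$ is
\[
w(x)=(1-t)^{-k}f\big(x/(1-t)\big)/f(x).
\]
Log-concavity and (F2) give
$f(x)\ge f(x/(1-t))^{1-t}f(0)^t\ge e^{-kt}f(x/(1-t))$. Hence $0\le w\le e^2$.

Let $\Lambda(\gamma)=\log\E_{P_i}e^{\langle\gamma,X\rangle}$. This function is
convex and nonnegative, and $\Lambda(0)=0$. If $\delta<1$, then
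$\tilde P=P_i\,e^{\langle\gamma,X\rangle-\lambda}$ for some
$\gamma=\gamma(y_i)$, where $\lambda=\Lambda(\gamma)$. Consequently
\[
\E_{\tilde P}w(X)=e^{\Lambda((1-t)\gamma)-\lambda}\le e^{-t\lambda},
\qquad
\Hel^2(\tilde P,P_i)=1-e^{\Lambda(\gamma/2)-\lambda/2}\le1-e^{-\lambda/2}.
\]
By concavity, $1-e^{-t\lambda}\ge2t(1-e^{-\lambda/2})$. Using
$\TV(P,\tilde P)\le\delta$, we obtain
\[
\E_Pw(X)\le e^{-t\lambda}+e^2\delta,
\qquad
\Hel^2(P,P_i)\le2\delta+(k+1)(1-e^{-t\lambda}).
\]
Both inequalities also hold when $\delta=1$, with $\lambda=\infty$. Since
$\bar\E\,\E_Pw(X)=\E_{P_i}w(X)=1$, the first gives
$\bar\E(1-e^{-t\lambda})\le e^2\,\bar\E\delta$. The second then gives
\begin{equation}\label{eq:avg}
\bar\E\Hel^2(P,P_i)\le\big(2+(k+1)e^2\big)\bar\E\delta_i
\le17k\,\bar\E\delta_i .
\end{equation}

For densities $Q,Q'$ and a function $0\le F\le1$, the bound
$Q\le2Q'+2(\sqrt Q-\sqrt{Q'})^2$ shows that
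$\E_QF\le2\E_{Q'}F+4\Hel^2(Q,Q')$. We apply this on both sides of
\eqref{eq:avg} to pass from $p(\cdot|y_{-i})$ to $p^*(\cdot|y_{-i})$.
Averaging over $y_{-i}$ and summing over $i$ gives
\[
\E\sum_i\Hel^2(P,P_i)\le Ck\Big(\E\sum_i\delta_i+\Delta\Big)\le Ck(p+\Delta).
\]
The last step uses Theorem \ref{thm:lev}, which holds for every $y$. Finally,
$T\le C(p+\sum_i\Hel^2(P,P_i))$ by \eqref{eq:twosided}.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:lower} and \ref{prop:sum}}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
For every set $A$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
AV_i(q)\ge\big(P_i(A)-P(A)\big)^2/q(A).
\end{equation}

(a) Take the prior $N(0,I_p)$. Let $\ell_i(\theta)=\lambda\max(\theta_i-b,0)$
for $i\le p$, with $b\ge1$, and $\ell_i=0$ for $i>p$. Each $e^{-\ell_i}$ can
be read as the probability of an observed binary response. The posterior is a
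product measure with $|m_i|<1$. Hence $g_i=0$, $T=0$ and $p(y_i|m)=1$, while
$\mu_i\in[1/2,1]$. With $\phi$ the standard normal density,
\[
h_i\le2\int_b^\infty(x+1)\,\lambda e^{-\lambda(x-b)}\phi(x)\,dx
\le2(b+1)\phi(b).
\]
Fix a universal $b$ that makes this at most $c_0$, and put
$\alpha=\int_b^\infty\phi$.

The sets $A_i=\{\theta_i>b,\ \theta_j\le b\text{ for }j\ne i\}$, $i\le p$, are
disjoint. As $\lambda\to\infty$, $P_i(A_i)\to\alpha$, while $P(A_i)\to0$ and
$P_j(A_i)\to0$ for $j\ne i$. Every $q$ has $q(A_i)\le1/p$ for some $i$. For
large $\lambda$, \eqref{eq:cs} therefore gives
$\max_iAV_i(q)\ge\alpha^2p/4$ for all $q$.

The probability of the component $P_1$ in $q_{mix}$ is
$\mu_1^{-1}/\sum_j\mu_j^{-1}\le2/n$. So $q_{mix}(A_1)\le3/n$ for large
$\lambda$, and $AV_1(q_{mix})\ge\alpha^2n/12$.

(b) Take the prior $N(0,I_p)$ and unit noise variance. Let $x_i$ be the first
coordinate vector for $i\le t$, and $x_i=0$ otherwise. Then $T\le t$. Let
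$y=Mv$, where the vector $v$ is chosen so that $P,P_1,\dots,P_t$ have distinct
means. As $M\to\infty$ the means separate and the covariances stay fixed. For
large $M$ there are thus disjoint sets $A_1,\dots,A_t$ with
$P_i(A_i)-P(A_i)\ge3/4$. One of them has $q(A_i)\le1/t$, and \eqref{eq:cs}
applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sum}]
Let $i\in J_0$, and put $\chi_i=e^{Z_i}-1-Z_i\ge0$ and $M_i=\E_Pe^{Z_i}$. By
\eqref{eq:bracket} and \eqref{eq:ratio}, $1\le M_i\le1+Cs_i$. Since
$\E_PZ_i\ge0$, it follows that $\E_P\chi_i\le Cs_i$. Also
\[
\E_PZ_i^2\le2d_i+2\E_P\varphi_i^2\le2d_i+4(\E_Pe^{\varphi_i}-1)\le Cs_i .
\]
Write $D_0=p+T$, so that $\sum_is_i\le D_0$. The normalizing constant of
$q_{sum}$ is then at most $C$, and
\[
q_{sum}\ge cP\Big(1+D_0^{-1}\sum_{J_0}\chi_j\Big),
\qquad
\frac{P_i}P-1=\frac{(Z_i-\E_PZ_i)+(\chi_i-\E_P\chi_i)}{M_i}.
\]
For every $A\subseteq J_0$ we deduce that
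\begin{align*}
\int\frac{\big(\sum_A(P_i-P)\big)^2}{q_{sum}}\,d\theta
&\le C\Big[\var_P\Big(\sum_A\frac{Z_i}{M_i}\Big)
+D_0\sum_A\E_P\chi_i+\Big(\sum_A\E_P\chi_i\Big)^2\Big]\\
&\le C\Big[\var_P\Big(\sum_A\ell_i\Big)+D_0\sum_As_i\Big].
\end{align*}
The second step uses that $\sum_A(1-1/M_i)Z_i$ has standard deviation at most
$C\sum_As_i$. The choice $A=\{i\}$ gives $AV_i(q_{sum})\le CD_0s_i$, and
summing proves the first claim. For $A=J_0$, the left side is the asymptotic
variance of $\sum_{J_0}\log\hat\mu_i$, by \eqref{eq:est} and the multivariate
central limit theorem. This proves the second claim.
\end{proof}

\end{document}
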